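# A Short Proof of the Instance-Dependent Bound for the Midpoint Solution in Minmax Regret Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For combinatorial problems with a linear objective and interval costs, the midpoint solution approximates the minmax regret within a factor of 2. Chassein and Goerigk sharpened this factor to an instance-dependent ratio $\lambda\le 2$. Their proof constructs a lower bound from probability distributions over scenarios, and then estimates $\lambda$ in a separate calculation.

We obtain both parts from one identity, which adds the regrets of a solution in two opposite corners of the cost box. It shows that the regret of every feasible solution $x$ lies between $L(x)$ and $2L(x)$, where $L$ is the midpoint cost minus a constant. The theorem follows by minimizing $L$. The same inequality applies at every node of a branch and bound tree.

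## 1 Introduction

Minmax regret optimization judges a solution by the largest amount by which it can miss the optimum when costs are uncertain. With interval costs, many easy combinatorial problems become NP-hard under this criterion; see the survey [1].

Kasperski and Zieliński [7] showed that optimizing for the interval midpoints gives a 2-approximation. Conde [4, 5] extended this to more general feasible sets and uncertainty sets. Mastin, Jaillet and Chin [9] recovered the factor 2 by a primal-dual argument for a game with mixed strategies. Chassein and Goerigk [2, Theorem 3.5] replaced it by a ratio $\lambda\le2$, whose denominator is a lower bound built from pairs of complementary scenarios. Gilbert and Spanjaard [6, Section 3.2] wrote that bound as a max-min of expected regrets and strengthened it, quoting $\lambda\le 2$ from [2].

In this paper we give a short, self-contained proof of the full theorem of Chassein and Goerigk. Apart from the standard description of the worst-case scenario, which we reprove, the only estimate is that a sum of two nonnegative numbers lies between their maximum and twice their maximum.

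This estimate has been applied to regrets before. It is the case $K=2$ of the usual $K$-approximation argument for $K$ discrete scenarios [1]. The closest use we know is [3, Lemma 7], where a finite list of scenarios is paired arbitrarily and the problem is reduced to one with half as many scenarios. Our contribution is to apply it to the complementary pairs of [2], for an arbitrary feasible solution. These pairs all have the same average, so the reduced objective is a single affine function. Its minimum is exactly the denominator of $\lambda$.

Section 2 fixes the notation. Section 3 proves the theorem and compares the argument with the original. Section 4 adapts it to fixed variables and to symmetric uncertainty sets, and Section 5 concludes.

## 2 Interval Regret Problems and Notation

Let $N=\{1,\dots,n\}$, let $\mathcal X\subseteq\{0,1\}^n$ be nonempty, and let $\mathcal U=\prod_{i\in N}[\underline c_i,\overline c_i]$. The endpoints $\underline c_i\le\overline c_i$ are real numbers of any sign. Write $val(x,c)=\sum_i c_ix_i$ and $val^*_c=\min_{y\in\mathcal X}val(y,c)$. The regret of $x$ in scenario $c$ is

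$$r(x,c)=val(x,c)-val^*_c=\max_{y\in\mathcal X}\sum_{i\in N}c_i(x_i-y_i),$$

and we set

$$Reg(x)=\max_{c\in\mathcal U}r(x,c),\qquad OPT=\min_{x\in\mathcal X}Reg(x).$$

A midpoint solution $x_{mid}$ is any minimizer of $val(x,\hat c)$ over $\mathcal X$, where $\hat c=(\underline c+\overline c)/2$.

For $S\subseteq N$, let $c^S$ be the scenario with entries $\overline c_i$ on $S$ and $\underline c_i$ on $\overline S=N\setminus S$. Thus $c^S+c^{\overline S}=2\hat c$. We identify $x\in\mathcal X$ with the set $\{i:x_i=1\}$. The following fact is standard [1].

**Lemma 2.1.** *For all $x\in\mathcal X$ and $c\in\mathcal U$,*

$$0\le r(x,c)\le r(x,c^x)=Reg(x).$$

*Proof.* The first inequality holds because $x$ is feasible. For $y\in\mathcal X$, the difference $x_i-y_i$ is nonnegative if $x_i=1$ and nonpositive otherwise. Hence $c_i(x_i-y_i)\le c^x_i(x_i-y_i)$. Sum over $i$ and maximize over $y$. ∎

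## 3 A Two-Sided Affine Bound for the Regret

For $x\in\mathcal X$ define

$$L(x)=val(x,\hat c)-\min_{S\subseteq N}\tfrac12\big(val^*_{c^S}+val^*_{c^{\overline S}}\big).$$

**Lemma 3.1.** *Every $x\in\mathcal X$ satisfies $L(x)\le Reg(x)\le 2L(x)$.*

*Proof.* Since $c^S+c^{\overline S}=2\hat c$ for every $S$,

$$2L(x)=\max_{S\subseteq N}\Big(r(x,c^S)+r(x,c^{\overline S})\Big).\tag{1}$$

By Lemma 2.1, both summands lie in $[0,Reg(x)]$, and the first equals $Reg(x)$ when $S=x$. So the maximum lies between $Reg(x)$ and $2Reg(x)$. ∎

The main result follows by minimizing $L$.

**Theorem 3.2** (Chassein and Goerigk [2, Theorem 3.5]). *Every midpoint solution satisfies $Reg(x_{mid})\le\lambda\cdot OPT$, where*

$$\lambda=\frac{val(x_{mid},c^{x_{mid}})-val^*_{c^{x_{mid}}}}{val(x_{mid},\hat c)-\min_{S\subseteq N}\frac12\big(val^*_{c^S}+val^*_{c^{\overline S}}\big)}\le2 .$$

*The denominator is positive unless $Reg(x_{mid})=0$. In that case $x_{mid}$ is optimal, and the quotient $0/0$ is read as $1$.*

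*Proof.* The numerator is $Reg(x_{mid})$ by Lemma 2.1, and the denominator is $L(x_{mid})$. As $L$ differs from the midpoint cost by a constant, $x_{mid}$ minimizes $L$. Lemma 3.1 therefore gives

$$L(x_{mid})=\min_{x\in\mathcal X}L(x)\le OPT\le Reg(x_{mid})\le2L(x_{mid}).\tag{2}$$

These quantities are thus all zero or all positive. In the latter case $\lambda\le2$ and $Reg(x_{mid})=\lambda L(x_{mid})\le\lambda\cdot OPT$. ∎

**Comparison with the original proof.** The argument in [2] has two parts.

1. To show that the denominator is at most $OPT$, it bounds worst-case regret by expected regret, specializes to centered distributions, and then restricts to two-point distributions (Observation 3.1 through problem (S)).
2. To show $\lambda\le2$, it estimates the objective of (S) at the set $x_{mid}$, proves an identity between three costs of $x_{mid}$, adds this identity to the estimate, and rearranges.

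Identity (1) replaces both derivations. The first part reduces to the fact that each summand is at most $Reg(x)$. The second reduces to the fact that one summand reaches $Reg(x)$ while the other is nonnegative. Neither probability distributions nor the games and linear programs of [6, 9] are needed. The argument also shows that the comparison between numerator and denominator holds for every feasible solution. The choice of $x_{mid}$ matters only for the equality in (2).

## 4 Adapting the Bound to Other Settings

This section is not needed for Theorem 3.2. It records two further uses of the same argument.

### 4.1 Fixed Variables in Branch and Bound

Let a node of a branch and bound tree restrict the solutions to a nonempty set $\mathcal X'\subseteq\mathcal X$. Regret is still measured against all of $\mathcal X$, so Theorem 3.2 does not apply to the node as stated. Lemma 3.1 does apply, because it holds for each solution separately.

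Following [2, Section 5], form a smaller box $\mathcal U'\subseteq\mathcal U$ by fixing $c_i=\overline c_i$ if $x_i=1$ throughout $\mathcal X'$, and $c_i=\underline c_i$ if $x_i=0$ throughout $\mathcal X'$. Let $\hat c'$ be its midpoint, and let $L'$ be the function $L$ of the instance $(\mathcal X,\mathcal U')$.

**Corollary 4.1.** *If $x'$ minimizes $val(x,\hat c')$ over $\mathcal X'$, then*

$$L'(x')\le\min_{x\in\mathcal X'}Reg(x)\le Reg(x')\le2L'(x').$$

*Proof.* For $x\in\mathcal X'$ we have $c^x\in\mathcal U'$, so by Lemma 2.1 the maximum regret of $x$ is the same over $\mathcal U'$ as over $\mathcal U$. Lemma 3.1 for $(\mathcal X,\mathcal U')$ then gives $L'\le Reg\le2L'$ on $\mathcal X'$. Finally, $x'$ minimizes $L'$ on $\mathcal X'$. ∎

The first inequality is the node bound of [2] for the best complementary pair in $\mathcal U'$. The remaining inequalities show that this bound is always at least half the optimal regret at the node.

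### 4.2 Symmetric Uncertainty Sets

Let $\mathcal X,\mathcal U\subseteq\mathbb R^n$ be nonempty and compact, and suppose there is a vector $\hat c$ with $2\hat c-c\in\mathcal U$ for all $c\in\mathcal U$. Keep the definitions of $r$, $Reg$, $OPT$ and $x_{mid}$, and put

$$L(x)=val(x,\hat c)-\min_{c\in\mathcal U}\tfrac12\big(val^*_c+val^*_{2\hat c-c}\big).$$

All extrema exist by continuity, and (1) becomes

$$2L(x)=\max_{c\in\mathcal U}\big(r(x,c)+r(x,2\hat c-c)\big).$$

For $x\in\mathcal X$, both summands lie in $[0,Reg(x)]$ by definition, and the first attains $Reg(x)$. Hence Lemma 3.1 and the chain (2) remain valid. Constant-factor guarantees in settings of this kind are due to Conde [4, 5].

## 5 Conclusions and Further Research

For linear objectives with interval costs, the maximum regret lies within a factor of 2 of one affine function on the whole feasible set. The lower bound of Chassein and Goerigk, their estimate $\lambda\le2$, and the classical 2-approximation all follow by minimizing this function.

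The argument does not address whether another efficient algorithm can beat the factor 2. Kasperski and Zieliński [8] recently showed that, under the Unique Games Conjecture, it is NP-hard to approximate the minmax regret assignment problem within any constant below $4/3$. Closing the gap between $4/3$ and $2$ is a natural question.
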